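# On the Price of Balance for Nonasymptotic Confidence Intervals in Online Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonasymptotic confidence intervals for the average treatment effect can have effective sample size $n\pi$ when a fraction $\pi\le 1/2$ of $n$ units is treated. One route to this rate is negative dependence between assignments. We determine how much of this dependence an online experiment can afford when each unit's bounded potential outcomes may depend on earlier assignments. Suppose that the number of treated units must always stay within $b/2$ of its target, for an integer $1\le b\le n\pi$. At any fixed confidence level of at least 90% and for large $n\pi$, the best effective sample size over all designs and intervals has order $(n\pi)^{1-1/(2^b-1)}$, uniformly in $\pi$ and $b$. The full rate is therefore attainable exactly when $b\ge\log_2\log(n\pi)-O(1)$. A new biased coin attains the optimal order, whereas the online form of mini-batch complete randomization admits no consistent interval. For fixed $b$ and $\pi$, we also find the optimal order of confidence sequences in this setting.

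## 1 Introduction

A confidence interval $C_n$ for an average treatment effect $\psi_n$ is nonasymptotic if
$$\mathbb P(\psi_n\in C_n)\ge 1-\alpha$$
at the sample size actually used. For bounded outcomes and treatment probability $\pi\le1/2$, Sandoval et al. (2026) constructed such intervals with width of order $1/\sqrt{n\pi}$, and showed that the *effective sample size* $n\pi$ is optimal. Their main device, mini-batch complete randomization, splits the units into groups of size about $1/\pi$ and treats one unit per group. Freidling (2026) has since sharpened their constants. Sandoval et al. close by asking for an online version of the device and for the optimal scaling of confidence sequences.

If the potential outcomes are fixed in advance, mini-batches of consecutive units work without change. In an online experiment, however, the next unit may depend on the earlier assignments. A recruiter may choose whom to enroll after seeing them (Blackwell and Hodges, 1957), or earlier treatments may carry over (Bojinov and Shephard, 2019). Bernoulli randomization keeps the effective sample size $n\pi$ in this setting, but it lets the size of the treated group drift. Mini-batches prevent this drift, as do the "maximal tolerated imbalance" designs used in clinical trials (Berger et al., 2021).

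We ask how tightly an experiment can be balanced before the rate of Sandoval et al. is lost. Call a design *$b$-balanced* if the number of treated units among the first $t$ is always within $b/2$ of $\pi t$. Allow the outcomes to depend on the past, and let $W_n(b)$ be the smallest worst-case expected width over all such designs and all valid intervals. Our main result is that
$$W_n(b)\asymp\left(\frac{\log(2/\alpha)}{n\pi}\right)^{\gamma_b},\qquad \gamma_b:=\frac{2^{b-1}-1}{2^b-1}. \tag{1}$$
This holds with universal constants when $\alpha\le1/10$, the integer $b$ lies in $[1,n\pi]$, and $n\pi/\log(2/\alpha)$ exceeds a universal constant. For fixed $\alpha$ it reads as follows.

| Tolerance $b$ | 1 | 2 | 3 | 4 | $\ge\log_2\log(n\pi)$ |
|---|---|---|---|---|---|
| Optimal width | $1$ | $(n\pi)^{-1/3}$ | $(n\pi)^{-3/7}$ | $(n\pi)^{-7/15}$ | $(n\pi)^{-1/2}$ |

Thus every fixed tolerance loses a power of $n\pi$, while a doubly logarithmic tolerance loses only a constant factor.

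Section 2 introduces the optimal design, and Section 3 gives its intervals. Section 4 proves the matching lower bound, which covers outcome-adaptive designs and designs with hidden block sizes. It also addresses both questions of Sandoval et al. for outcomes that depend on the past. Uniformly randomized mini-batches force intervals of constant width, and the best possible mini-batches give width of order $\pi+(n\pi)^{-1/3}$. For confidence sequences with fixed $b$ and $\pi$, the optimal order is $(\log\log t/(t\pi))^{\gamma_b}$.

## 2 Preliminaries

Units $t=1,2,\dots$ arrive in order. Unit $t$ has potential outcomes $Y_t(0),Y_t(1)$, receives $Z_t\in\{0,1\}$, and reveals $Y_t:=Y_t(Z_t)$. Write $H_t:=(Z_s,Y_s)_{s\le t}$ for the observed history and $\mathcal F_t:=\sigma(Z_s,Y_s(0),Y_s(1):s\le t)$ for the full history.

**Assumption 2.1 (Reactive potential outcomes).** The pair $(Y_t(0),Y_t(1))\in[0,1]^2$ is drawn, using fresh randomness, from a distribution that may depend arbitrarily on $\mathcal F_{t-1}$. We call the collection of these distributions an *environment*.

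Fixed potential outcomes and independent ones are special cases. The estimand is the average effect on the enrolled units,
$$\psi_t:=\frac1t\sum_{s\le t}\Delta_s,\qquad \Delta_s:=Y_s(1)-Y_s(0).$$
Under carryover, this is the average contemporaneous effect along the realized assignment path, as in Bojinov and Shephard (2019).

### 2.1 Balanced designs

A *design* sets $Z_t=z_t(U,H_{t-1})$, where $U$ is a private random seed that the environment does not see. Given $\mathcal F_{t-1}$ and the current potential outcomes, the seed has its prior law conditioned on reproducing the past assignments. This law depends only on $H_{t-1}$. The conditional propensity score
$$p_t:=\mathbb P\big(Z_t=1\mid \mathcal F_{t-1},Y_t(0),Y_t(1)\big)$$
is therefore a known function of $H_{t-1}$, the same in every environment. Put $r_t:=\min\{p_t,1-p_t\}$, and call assignment $t$ *forced* if $r_t=0$.

Fix a target fraction $\pi\in(0,1/2]$. Let $q:=1-\pi$ and $D_t:=\sum_{s\le t}(Z_s-\pi)$.

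**Definition 2.2 (Balance).** For an integer $b\ge1$, a design is *$b$-balanced* if, in every environment, $|D_t|\le b/2$ for all $t$ almost surely.

When $\pi=1/2$, this says that the two group sizes never differ by more than $b$.

**Definition 2.3 (Validity and minimax width).** An interval $C_n=C_n(U,H_n)$ is *valid* if $\mathbb P(\psi_n\in C_n)\ge1-\alpha$ in every environment. A sequence $(C_t)$ is a *confidence sequence* if $\mathbb P(\psi_t\in C_t\text{ for all }t)\ge1-\alpha$ in every environment. We set
$$W_n(b):=\inf\ \sup_{\text{environments}}\mathbb E|C_n|,$$
where the infimum is over $b$-balanced designs and valid intervals.

Throughout, $m:=n\pi/\log(2/\alpha)$, and $\asymp$ hides universal constants.

### 2.2 The squaring coin

It is convenient to shift the imbalance to
$$X_t:=D_t+b(1/2-\pi).$$
A treatment adds $q$ to $X_t$, a control subtracts $\pi$, and the balance constraint becomes $-b\pi\le X_t\le bq$. Define
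$$\operatorname{level}(x):=\begin{cases}\lceil x/q\rceil-1,&x>0,\\ \lfloor -x/\pi\rfloor,&x\le0.\end{cases}$$
The *outward* assignment at $x$ is treatment if $x>0$ and control if $x\le0$. The other assignment is *inward*. An outward assignment raises the level by exactly one, and an inward assignment never raises it.

**Definition 2.4 (Squaring coin).** Fix $u\in(0,1]$. When $X_{t-1}$ has level $j$, make the outward assignment with probability
$$e_j:=\frac{\pi}{3}\,u^{2^j}\quad(0\le j\le b-2),\qquad e_{b-1}:=0,$$
and make the inward assignment otherwise.

The states of level at most $b-1$ form the interval $(-b\pi,bq]$, which contains $X_0$. Hence the squaring coin is $b$-balanced. It is a variant of the biased coin of Efron (1971) in which the factor $u$ is squared at each step outward.

## 3 Confidence Intervals under Bounded Imbalance

### 3.1 Fixed sample size

Some assignments may be forced, so we regularize the inverse probability weights. For $\lambda>0$, define
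$$g_t:=\Big(Y_t-\frac12\Big)\left(\frac{Z_t}{p_t+\lambda}-\frac{1-Z_t}{1-p_t+\lambda}\right),\qquad \delta_t:=\frac{\lambda}{\lambda+r_t}.$$
Adding $\lambda$ to the denominators is the "implicit exploration" device of Kocák et al. (2014) and Neu (2015). We call $\delta_t$ the *slack* of unit $t$. It equals one when the assignment is forced, and it will govern both our upper and our lower bounds.

**Proposition 3.1.** *For every design and environment, with probability at least $1-\alpha$,*
$$\Big|\sum_{s\le t}(g_s-\Delta_s)\Big|\le2\sum_{s\le t}\delta_s+\frac{\log(2/\alpha)}{2\lambda}\quad\text{for all }t.$$
*In particular, the following interval is valid:*
$$C_n^\lambda:=\left[\frac1n\sum_{t\le n}g_t\ \pm\ \left(\frac2n\sum_{t\le n}\delta_t+\frac{\log(2/\alpha)}{2\lambda n}\right)\right].$$

Under Bernoulli randomization $\delta_t\le\lambda/\pi$, so taking $\lambda=\pi/(2\sqrt m)$ gives width at most $4m^{-1/2}$. Reactive outcomes alone therefore do not change the rate. For balanced designs we have the following.

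**Theorem 3.2.** *Let $m\ge1$, and run the squaring coin with*
$$u=m^{-1/(2^b-1)},\qquad \lambda=\pi u^{2^{b-1}}. \tag{2}$$
*Then $C_n^\lambda$ is valid, and in every environment*
$$\mathbb E|C_n^\lambda|\le25\,m^{-\gamma_b}+\frac{6b}{n\pi}.$$

The proofs are in Appendix A, and the reason for the exponent is short.

*Proof sketch.* The design spends a fraction of time of order at most $u^{1+2+\dots+2^{j-1}}=u^{2^j-1}$ at level $j$. The inverse propensity there is of order $1/(\pi u^{2^j})$. Each level below the top thus contributes at most about $1/(n\pi u)$ to the variance, and these contributions in fact decay geometrically in $j$. At the top level the assignment is forced, which causes a bias of order $u^{2^{b-1}-1}$. Equating the bias with the standard deviation gives $u^{2^b-1}\approx1/(n\pi)$. ∎

### 3.2 Confidence sequences

Retuning the coin on epochs of doubling length removes the need to know $n$.

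**Theorem 3.3.** *Fix $\alpha\in(0,1)$, $\pi$ and $b$. There are a $b$-balanced design and a confidence sequence such that*
$$\limsup_{t\to\infty}\ \Big(\frac{t\pi}{\log\log t}\Big)^{\gamma_b}\sup_{\text{environments}}\mathbb E|C_t|\le125.$$

## 4 Information-Theoretic Lower Bounds

Let $\mathbb P_0$ denote the environment in which $Y_t(0)=Y_t(1)$ are independent fair bits. It has no treatment effect and does not react to the design. The next theorem shows that a valid interval must be wide even there. For a universal constant $K$, we assume
$$\alpha\le1/10,\qquad m\ge K,\qquad 1\le b\le n\pi. \tag{3}$$

**Theorem 4.1.** *There are universal constants $c,K>0$ such that, under (3), every design and every valid interval satisfy*
$$\mathbb P_0\Big(\max_{t\le n}|D_t|>b/2\quad\text{or}\quad|C_n|\ge c\,m^{-\gamma_b}\Big)\ge\frac12.$$

The design here need not be balanced, so allowing occasional violations of the constraint does not help. Together with Theorem 3.2, this gives (1).

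**Corollary 4.2.** *Under (3), the following hold.*

*(a) $W_n(b)\asymp m^{-\gamma_b}$. In particular, $W_n(b)\asymp m^{-1/2}$ if $b\ge\log_2\log m$.*

*(b) For every $A>0$ there is a constant $k_A$ with the following property. If a valid interval under any design has $\mathbb E_0|C_n|\le Am^{-1/2}$, then $\mathbb P_0(\max_{t\le n}|D_t|>b/2)\ge1/4$ whenever $b\le\log_2\log m-k_A$.*

The proofs are in Appendix B. An environment can shift the effect of unit $t$ by about $\delta_t$ at an information cost of about $r_t\delta_t^2\le\lambda\delta_t$. It therefore suffices to show that every balanced design accumulates a large total slack. This is the main step.

**Lemma 4.3 (Balance forces slack).** *Let $1\le b\le n\pi$, $0<\lambda\le\pi$ and $B\ge1/\lambda$. Put $\rho:=\lambda/\pi$ and $\kappa:=1-2^{1-b}$, and suppose that $Q:=B\rho^{-\kappa}\le10^{-6}n$. For every design, every environment, and every starting value $D_0\in[-b/2,b/2]$,*
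$$\mathbb P\Big(\max_{t\le n}|D_t|\le b/2\ \text{ and }\ \sum_{t\le n}\delta_t<B\Big)\le\frac1{50}.$$

*Proof sketch.* Suppose that the average slack is $\varepsilon$, and let $\mu_j$ be the fraction of time spent at level $j$ or higher. To keep the slack small, the design must sometimes move outward, and Cauchy–Schwarz gives roughly $\mu_{j+1}\gtrsim\mu_j^2\rho/\varepsilon$. Assignments at the top level are forced, so $\mu_{b-1}\lesssim\varepsilon$. Iterating from $\mu_0=1$ gives $\varepsilon\gtrsim\rho^{\kappa}$. The full proof uses shifted thresholds so that the constants do not depend on $b$ or $\pi$. ∎

We turn to mini-batches. Let $\pi=1/G$ for an integer $G\ge2$ that divides $n$. An *online mini-batch design* treats exactly one unit in each batch of $G$ consecutive units. It is *uniform* if the treated positions are independent and uniformly distributed.

With fixed potential outcomes, the uniform design has an interval of half-width $\sqrt{2/m}$, because the proof of Theorem 3.1 of Sandoval et al. conditions on the grouping. Under Assumption 2.1 the picture changes.

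**Theorem 4.4.** *(a) Under any design, every valid interval satisfies $\mathbb P_0(|C_n|\ge F_n/n)\ge1-2\alpha$, where $F_n$ is the number of forced assignments.*

*(b) Under the uniform online mini-batch design, every valid interval satisfies*
$$\mathbb P_0(|C_n|\ge1/3)\ge1-2\alpha-e^{-n\pi/50}.$$

*(c) If $\alpha\le1/10$ and $m\ge K$, the minimax expected width over all online mini-batch designs is $\asymp\pi+m^{-1/3}$.*

**Remark 4.5 (Predictability).** Balanced designs are traditionally compared by how often their assignments can be guessed. For $\pi=1/2$, the big stick design of Soares and Wu (1983), which flips a fair coin unless the constraint binds, is optimal by this measure (Kuznetsova, 2019). Its long-run fraction of forced assignments is $1/(2b)$, so by Theorem 4.4(a) it admits no consistent interval for fixed $b$. In contrast, for fixed $b\ge2$ the squaring coin can be guessed with probability tending to one, yet it attains the optimal rate.

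Finally, the order in Theorem 3.3 cannot be improved.

**Theorem 4.6.** *Fix $\alpha\le1/10$, $\pi$ and $b$. For a universal constant $c'>0$, every confidence sequence under every $b$-balanced design satisfies*
$$\limsup_{t\to\infty}\ \Big(\frac{t\pi}{\log\log t}\Big)^{\gamma_b}\sup_{\text{environments}}\mathbb E|C_t|\ge c'.$$

## 5 Discussion

When outcomes can react to the past, the effective sample size $n\pi$ is compatible with a tolerance of $\log_2\log(n\pi)$, and with no tolerance that is smaller by more than an additive constant. The negative dependence within mini-batches, which helps for fixed outcomes, is far too strong for this setting.

The closest work on the cost of balance concerns outcomes that do not react. Sudijono, Dobriban and Tchetgen Tchetgen (2026) and Hull (2026) study minimax designs for bounded potential outcomes. Hull shows that balanced blocks cost a constant factor in mean squared error for affine estimators. A recent preprint (arXiv:2612.43645) bounds accidental bias in terms of interim imbalance. The literature on selection bias allows the recruiter to react, but it mainly evaluates designs by predictability (Blackwell and Hodges, 1957; Efron, 1971; Berger et al., 2021). Howard et al. (2021) and Waudby-Smith et al. (2024) give confidence sequences under adaptive assignment with positive propensity scores. The latter assume exogenous outcomes, and note that their sequences otherwise cover an effect defined conditionally on the past. We know of no earlier minimax rate under a balance constraint with reactive outcomes.

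Several ingredients come from elsewhere. The exponent $\gamma_b$ and a doubly logarithmic threshold also arise in batched bandits (Perchet et al., 2016; Gao et al., 2019). There the recursion runs over rounds of adaptation, whereas here adaptation is unrestricted and the recursion runs over levels of imbalance. Perturbing outcomes in inverse proportion to the propensity score is the usual least favorable direction (Hahn, 1998). The shifted thresholds in Lemma 4.3 imitate De Giorgi's iteration. The disjoint-events argument for Theorem 4.6 goes back to Farrell (1964); see also Duchi and Haque (2024).

Our results have three limitations. The lower bounds use treatment effects that react to the past, so they do not apply to a model with fixed outcomes or a constant effect. The squaring coin controls the treated fraction but does not give every unit marginal probability $\pi$. Lastly, the constants in Theorem 4.1 are crude: the proof gives $c=10^{-8}$ and $K=2^{10}\cdot10^6$. Finding the sharp constants remains open.

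## A Proofs of confidence intervals

### A.1 Validity

*Proof of Proposition 3.1.* Let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$, $Y_t(0)$ and $Y_t(1)$. Since $|Y_t(z)-1/2|\le1/2$,
$$|\mathbb E_tg_t-\Delta_t|\le\frac12\left(\frac{\lambda}{p_t+\lambda}+\frac{\lambda}{1-p_t+\lambda}\right)\le\delta_t,\qquad \mathbb E_tg_t^2\le\frac14\left(\frac1{p_t+\lambda}+\frac1{1-p_t+\lambda}\right)\le\frac{\delta_t}{2\lambda}.$$
We have $|2\lambda g_t|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
$$\mathbb E_te^{\pm2\lambda g_t}\le1\pm2\lambda\Delta_t+4\lambda\delta_t\le\exp\{\pm2\lambda\Delta_t+4\lambda\delta_t\}.$$
For each sign, $\exp\{2\lambda\sum_{s\le t}[\pm(g_s-\Delta_s)-2\delta_s]\}$ is thus a nonnegative supermartingale started at one. By Ville's inequality, it ever reaches $2/\alpha$ with probability at most $\alpha/2$. A union bound finishes the proof. ∎

### A.2 The squaring coin

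**Lemma A.1.** *Start the squaring coin at any point of $(-b\pi,bq]$, and let $\lambda=\pi u^{2^{b-1}}$. Then*
$$\mathbb E\sum_{t\le n}\delta_t\le6n\,u^{2^{b-1}-1}+\frac{3b}{2\pi}.$$

*Proof.* If $b=1$ the bound is trivial, so let $b\ge2$.

**Step 1: Drift inequalities.** For $0\le j\le b-2$, define
$$f_j(x):=\begin{cases}0,&\operatorname{level}(x)\le j,\\ 1+(x-(j+1)q)/\pi,&\operatorname{level}(x)>j,\ x>0,\\ \operatorname{level}(x)-j,&\operatorname{level}(x)>j,\ x\le0.\end{cases}$$
At a level above $j$, an inward step lowers $f_j$ by at least one. For $x>0$ this is immediate, and for $x\le0$ it holds because $q\ge\pi$ and $x+q\le q$. An outward step raises $f_j$ by at most $q/\pi$. If $e\le\pi/3$ is the outward probability, the expected increment is at most
$$eq/\pi-(1-e)=e/\pi-1\le-2/3.$$
At level $j$, only an outward step changes $f_j$, and it raises it to at most $1+q/\pi=1/\pi$. The expected increment is then at most $u^{2^j}/3$. Below level $j$, the increment is zero.

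**Step 2: Reaching level zero.** Since $0\le f_0\le b/\pi$, Step 1 and optional stopping show that the expected time to reach level zero is at most $3b/(2\pi)$. Each unit has slack at most one. By the strong Markov property, it remains to bound the slack of $n$ units when the chain starts at level zero.

**Step 3: Occupation times.** From such a start, let $T_j$ be the expected number of $t\le n$ for which $X_{t-1}$ has level $j$. Step 1 gives
$$0\le\mathbb Ef_j(X_n)\le\tfrac13u^{2^j}T_j-\tfrac23T_{j+1}.$$
By induction, $T_j\le n2^{-j}u^{2^j-1}$.

At level $j\le b-2$ the slack is at most $\lambda/e_j=3u^{2^{b-1}-2^j}$. The same bound holds for $j=b-1$, where it equals three. Multiplying by $T_j$ and summing over $j$ gives at most $6nu^{2^{b-1}-1}$. ∎

*Proof of Theorem 3.2.* Validity is Proposition 3.1. Under (2), both $u^{2^{b-1}-1}$ and $\log(2/\alpha)/(\lambda n)$ equal $m^{-\gamma_b}$. The width of the interval is
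$$\frac4n\sum_{t\le n}\delta_t+\frac{\log(2/\alpha)}{\lambda n},$$
and Lemma A.1 gives the bound. ∎

### A.3 Confidence sequences

*Proof of Theorem 3.3.* Epoch $k\ge0$ consists of the units $2^k\le t<2^{k+1}$. Put
$$\alpha_k:=\frac{\alpha}{(k+1)(k+2)},\qquad m_k:=\max\Big\{1,\frac{2^k\pi}{\log(2/\alpha_k)}\Big\}.$$
In epoch $k$, continue the squaring coin from its current state, with $u_k,\lambda_k$ given by (2) with $m=m_k$. Compute $g_t$ and $\delta_t$ using $\lambda_k$. With $\ell:=\lfloor\log_2t\rfloor$, set
$$C_t:=\left[\frac1t\sum_{s\le t}g_s\ \pm\ \frac1t\left(2\sum_{s\le t}\delta_s+\sum_{k\le\ell}\frac{\log(2/\alpha_k)}{2\lambda_k}\right)\right].$$
Apply Proposition 3.1 within each epoch at level $\alpha_k$. Since $\sum_k\alpha_k=\alpha$, this is a confidence sequence.

For all large $k$ we have $m_k>1$. By Lemma A.1, such an epoch contributes at most $25\cdot2^km_k^{-\gamma_b}+6b/\pi$ to $t\,\mathbb E|C_t|$. The other epochs contribute a bounded amount. Because $\gamma_b\le1/2$, summing the geometric series gives
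$$t\,\mathbb E|C_t|\le25\cdot3.5\;t^{1-\gamma_b}\Big(\frac{\log(2/\alpha_\ell)}{\pi}\Big)^{\gamma_b}+O(\log t),$$
uniformly over environments. Finally, $\log(2/\alpha_\ell)\sim2\log\log t$ and $25\cdot3.5\sqrt2<125$. ∎

## B Proofs of lower bounds

### B.1 Balance forces slack

We use the following elementary fact. If $M>0$ and nonnegative numbers satisfy $x_j^2\le2^jMx_{j+1}$ for $0\le j<k$, then
$$x_0\le2M^{1-2^{-k}}x_k^{2^{-k}}. \tag{4}$$
It follows by repeated substitution, since $\sum_{j\ge0}j2^{-j-1}=1$.

*Proof of Lemma 4.3.* Let $\tau$ be the first $t$ at which $|D_t|>b/2$, or $\sum_{s\le t}\delta_s\ge B$, or $t=n$. The event in the lemma implies $\tau=n$. By Markov's inequality, it suffices to show that $\mathbb E\tau\le n/50$.

Note that $\sum_{t\le\tau}\delta_t\le B+1\le2B$, and that $X_{t-1}\in[-b\pi,bq]$ for $t\le\tau$. Put $V:=\rho^{-2^{1-b}}$, so that $B/\rho=QV$.

**Step 1: Both arms must be used.** Let $A\subseteq\{1,\dots,\tau\}$ be a random set with $\{t\in A\}\in\mathcal F_{t-1}$, and fix an arm $z$. Write
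$$T:=\mathbb E|A|,\qquad N:=\mathbb E\#\{t\in A:Z_t=z\}.$$
The conditional probability $p_t(z)$ of arm $z$ is at least $r_t$, so $\delta_t(\lambda+p_t(z))\ge\lambda$. By Cauchy–Schwarz,
$$\lambda T^2\le\mathbb E\Big[\sum_{t\in A}\delta_t\Big]\;\mathbb E\Big[\sum_{t\in A}(\lambda+p_t(z))\Big]\le2B(\lambda T+N).$$
Using $2BT\le T^2/2+2B^2$, we obtain
$$T^2\le4B^2+4BN/\lambda. \tag{5}$$
In particular, $N\le1$ implies $T\le3B$, because $1/\lambda\le B$.

**Step 2: The case $V\le2$.** The number of treatments up to time $\tau$ is $D_\tau-D_0+\pi\tau\le b+1+n\pi\le3n\pi$. Apply (5) with $A=\{1,\dots,\tau\}$ and $z=1$. Since $B\le Q\le n$,
$$(\mathbb E\tau)^2\le4B^2+12nQV\le28nQ\le(n/50)^2.$$

From now on assume $V>2$. Then $\rho^{-\kappa}=V^{2^{b-1}-1}\ge b$, and hence
$$b\le1/\rho,\qquad b/\pi\le bB\le Q. \tag{6}$$
We split the times $t\le\tau$ according to whether $X_{t-1}$ is high, low or in between.

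**Step 3: Time spent high.** For $a\ge0$ and $0<s\le q$, every path satisfies
$$s\,\#\{t\le\tau:Z_t=1,\ X_{t-1}\ge a+s-q\}\le\pi\,\#\{t\le\tau:X_{t-1}>a\}+2b. \tag{7}$$
To see this, follow $(X_t-a)_+$. Each treatment counted on the left raises it by at least $s$, and no treatment lowers it. A control lowers it by at most $\pi$, and only when $X_{t-1}>a$. Its final value is at most $(b+1)q\le2b$.

For $0\le j\le b-1$, set
$$a_j:=jq+2^{-j-2},\qquad A_j:=\{t\le\tau:X_{t-1}>a_j\}.$$
Let $T_j,N_j$ be the quantities of Step 1 for $A_j$ and $z=1$. For $j\le b-2$, applying (7) with $a=a_{j+1}$ and $s=2^{-j-3}$ gives $N_j\le2^{j+3}(\pi T_{j+1}+2b)$.

Put $x_j:=T_j+2bB$. By (5) and $1/\pi\le B$,
$$T_j^2\le4B^2+2^{j+5}(B/\rho)\,x_{j+1}.$$
By (6), $16b^2B^2\le8(B/\rho)x_{j+1}$. Therefore
$$x_j^2\le2T_j^2+8b^2B^2\le2^j\cdot72\,(B/\rho)\,x_{j+1}.$$
A treatment at a time in $A_{b-1}$ violates the constraint and so occurs at time $\tau$. Hence $N_{b-1}\le1$ and $x_{b-1}\le5bB$. Now apply (4) with $k=b-1$, using $(5b)^{2^{1-b}}\le5$:
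$$T_0\le2\,(72B/\rho)^{\kappa}(5bB)^{1-\kappa}\le720\,Q. \tag{8}$$

**Step 4: Time spent low.** Let $h:=\lfloor1/(8\pi)\rfloor$ and
$$A_j':=\{t\le\tau:X_{t-1}<-(h+j)\pi\}.$$
Let $T_j',N_j'$ be the quantities of Step 1 for $A_j'$ and $z=0$. We claim that
$$T_0'\le5184\,\pi Q. \tag{9}$$
If $h\ge b$, then $A_0'$ is empty. Otherwise put $k:=b-1-h\ge0$.

A control at $t\in A_j'$ implies $t=\tau$ or $t+1\in A_{j+1}'$. Hence $N_j'\le T_{j+1}'+1$. Since $A_{k+1}'$ is empty, $N_k'\le1$. With $y_j:=T_j'+B$, inequality (5) gives $y_k\le4B$ and
$$y_j^2\le10B^2+8(B/\lambda)(T_{j+1}'+1)\le18\,(B/\lambda)\,y_{j+1}.$$
By (4), $T_0'\le36\,(B/\lambda)\lambda^{2^{-k}}$. Since $V>2$,
$$\lambda^{2^{-k}}\le\rho^{2^{-k}}=V^{-2^h}\le2^{-h}/V.$$
It follows that $T_0'\le36\cdot2^{-h}Q/\pi$. Finally, $1/\pi<8(h+1)$ gives $2^{-h}/\pi^2\le64(h+1)^22^{-h}\le144$. This proves (9).

**Step 5: Time spent in between.** At all remaining times $t\le\tau$, the state $X_{t-1}$ lies in
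$$I:=[-h\pi,1/4]\subseteq[-1/8,1/4].$$
A treatment from $I$ lands at or above $3/8$, outside $I$. In a maximal run of consecutive remaining times, all assignments but the last are therefore controls. So a run has length at most $1+3/(8\pi)\le1/\pi$.

The last time $t$ of a run satisfies $t=\tau$, or $Z_t=1$, or $t+1\in A_0'$. By (7) with $a=1/4$ and $s=1/8$, the expected number of treatments from $I$ is at most $8(\pi T_0+2b)$. Combining this with (6), (8) and (9),
$$\mathbb E\tau\le T_0+T_0'+\frac{1+8\pi T_0+16b+T_0'}{\pi}\le15000\,Q\le\frac n{50}.\qquad∎$$

### B.2 The alternative environment

Let $K:=2^{10}\cdot10^6$. Suppose that $L\ge1$, $n\pi\ge KL$ and $1\le b\le n\pi$. With $\kappa$ as in Lemma 4.3, set
$$\rho:=\Big(\frac{10^6L}{n\pi}\Big)^{1/(1+\kappa)},\qquad\lambda:=\pi\rho,\qquad B:=L/\lambda.$$
Then $\rho\le1/32$, $B\ge64L$ and $Q=10^{-6}n$, so Lemma 4.3 applies. Since $\kappa/(1+\kappa)=\gamma_b$,
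$$\frac Bn\ge10^{-6}\Big(\frac{L}{n\pi}\Big)^{\gamma_b}. \tag{10}$$

Fix a block $J$ of $n$ consecutive units, and let $R:=\{\sum_{t\in J}\delta_t\ge B\}$. Define
$$v_t:=\begin{cases}\delta_t/4,&t\in J\text{ and }\sum_{s\in J,\,s<t}\delta_s<B,\\0,&\text{otherwise}.\end{cases}$$
This is a function of $H_{t-1}$. We always have $\sum_tv_t\le(B+1)/4\le3B/8$, and on $R$ we have $\sum_tv_t\ge B/4$.

The environment $\mathbb P_1$ first sets both potential outcomes of unit $t$ equal to a fresh fair bit. With probability $v_t$, it then overwrites the outcome of the rarer arm: it sets $Y_t(1)=1$ if $p_t\le1/2$, and $Y_t(0)=0$ otherwise. Thus $\Delta_t\in\{0,1\}$, with conditional mean $v_t/2$. Let $S:=\sum_{t\in J}\Delta_t$.

**Lemma B.1.** *(i) Every event $E$ determined by the seed and the observed data satisfies*
$$\mathbb P_0(E)^2\le e^{L/10}\,\mathbb P_1(E)\qquad\text{and}\qquad\mathbb P_1(E)^2\le e^{L/10}\,\mathbb P_0(E).$$
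*(ii) $\mathbb P_1(R,\ S<B/32)\le e^{-2L}$.*

*Proof.* (i) Given the seed, each assignment is a function of the observed past. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ for the seed and the observed data is therefore $\Lambda=\prod_{t\in J}\Lambda_t$. Here $\Lambda_t=1\pm v_t$, according to the observed bit, if the rarer arm is assigned, and $\Lambda_t=1$ otherwise. Hence
$$\mathbb E_0[\Lambda_t^2\mid H_{t-1}]=1+r_tv_t^2,\qquad\mathbb E_0[\Lambda_t^{-1}\mid H_{t-1}]=1+\frac{r_tv_t^2}{1-v_t^2}.$$
Since $v_t\le1/4$ and $r_tv_t\le\lambda/4$, both are at most $\exp(4\lambda v_t/15)$. These exponents sum to at most $\lambda B/10=L/10$ on every path. Iterated conditioning gives $\mathbb E_0\Lambda^2\le e^{L/10}$ and $\mathbb E_0\Lambda^{-1}\le e^{L/10}$. Cauchy–Schwarz now yields
$$\mathbb P_0(E)^2\le\mathbb P_1(E)\,\mathbb E_0\Lambda^{-1},\qquad\mathbb P_1(E)^2\le\mathbb P_0(E)\,\mathbb E_0\Lambda^2.$$

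(ii) We have $\mathbb E_1[e^{-\Delta_t}\mid\mathcal F_{t-1}]=1-(1-e^{-1})v_t/2\le e^{-v_t/4}$. So $\mathbb E_1\exp(-S+\frac14\sum_tv_t)\le1$. On the event in question, the exponent is at least $B/32\ge2L$. Markov's inequality finishes the proof. ∎

### B.3 Fixed sample size

*Proof of Theorem 4.1.* Use Appendix B.2 with $L=\log(1/\alpha)$ and $J=\{1,\dots,n\}$. Put $w:=B/(32n)$. By (10) and $L\ge\frac12\log(2/\alpha)$, we have $w\ge10^{-8}m^{-\gamma_b}$. Consider
$$E:=R\cap\{0\in C_n,\ |C_n|<w\}.$$
On $E$, either $\psi_n\notin C_n$ or $S=n\psi_n<B/32$. Validity under $\mathbb P_1$ and Lemma B.1(ii) give $\mathbb P_1(E)\le\alpha+\alpha^2$. By Lemma B.1(i),
$$\mathbb P_0(E)\le\sqrt{1.1\,\alpha^{0.9}}<0.38.$$
Under $\mathbb P_0$ we have $\psi_n=0$. Validity under $\mathbb P_0$ and Lemma 4.3 therefore give
$$\mathbb P_0\Big(\max_{t\le n}|D_t|\le b/2,\ |C_n|<w\Big)\le\alpha+\frac1{50}+\mathbb P_0(E)<\frac12.\qquad∎$$

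*Proof of Corollary 4.2.* We use the identity
$$m^{-\gamma_b}=m^{-1/2}\exp\Big\{\frac{\log m}{2^{b+1}-2}\Big\}. \tag{11}$$

(a) Theorem 4.1 gives $W_n(b)\ge\frac c2m^{-\gamma_b}$.

For the upper bound, apply Theorem 3.2 with $b':=\min\{b,\lceil\sqrt m\rceil\}$ in place of $b$. A $b'$-balanced design is $b$-balanced, and $6b'/(n\pi)\le12m^{-1/2}\le12m^{-\gamma_b}$. If $b'<b$, then $\sqrt m\le b'$, so (11) gives
$$m^{-\gamma_{b'}}\le m^{-1/2}(b')^{1/(2^{b'}-1)}\le2m^{-\gamma_b}.$$
Hence $W_n(b)\le62\,m^{-\gamma_b}$. If $2^b\ge\log m$, the exponential factor in (11) is at most $e$.

(b) Choose $k_A$ so that $c\exp(2^{k_A-1})\ge4A$. If $b\le\log_2\log m-k_A$, then (11) gives $cm^{-\gamma_b}\ge4Am^{-1/2}$. By Markov's inequality, $\mathbb P_0(|C_n|\ge cm^{-\gamma_b})\le1/4$. Now apply Theorem 4.1. ∎

### B.4 Mini-batch designs

*Proof of Theorem 4.4.* (a) Modify $\mathbb P_0$ in two ways. Whenever an assignment is forced, replace the potential outcome of the other arm by the value in $\{0,1\}$ that maximizes $\Delta_t$, or by the value that minimizes it. Couple the three environments through the same seed and the same fair bits. Their observed data then coincide almost surely, while the two modified estimands differ by $F_n/n$. The interval contains both with probability at least $1-2\alpha$.

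(b) If position $i<G$ of a batch is treated, the next $G-i$ assignments are forced. If position $G$ is treated, one assignment is forced. The expected forced fraction of a batch is
$$\frac1G\Big(\frac{G-1}{2}+\frac1G\Big)=\frac12-\frac\pi2+\pi^2\ge\frac7{16}.$$
The $n\pi$ batches are independent. By Hoeffding's inequality,
$$\mathbb P(F_n/n<1/3)\le\exp\{-2n\pi(5/48)^2\}\le e^{-n\pi/50}.$$
Combine this with (a).

(c) In any online mini-batch design, the last assignment of every batch is forced. Part (a) thus gives $\mathbb E_0|C_n|\ge0.8\,\pi$. Such a design is also $2$-balanced, so Theorem 4.1 gives $\mathbb E_0|C_n|\ge\frac c2m^{-1/3}$.

For the upper bound, let $u=m^{-1/3}$ and $\lambda=\pi u^2$. While no unit of the current batch has been treated, treat the next unit with probability $\pi u$, or with probability one if it is the last. An unforced unit has slack at most $u$. With probability at most $u$, the batch has an early treatment and at most $G$ forced units. Otherwise it has one forced unit. The expected slack per batch is thus at most $2Gu+1$, and Proposition 3.1 gives
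$$\mathbb E|C_n^\lambda|\le4(2u+\pi)+\frac1{mu^2}=9m^{-1/3}+4\pi.\qquad∎$$

### B.5 Confidence sequences

*Proof of Theorem 4.6.* Put $t_k:=2^{k+1}-1$. For each large $k$, use Appendix B.2 with
$$n=2^k,\qquad J=\{2^k,\dots,t_k\},\qquad L=\log k.$$
Write $\mathbb P^{(k)}$ for the resulting alternative and $B_k$ for the value of $B$. Let $w_k:=B_k/(64\cdot2^k)$.

Under $\mathbb P^{(k)}$ we have $\psi_{t_j}=0$ for all $j<k$. The design is balanced, so Lemma 4.3, applied conditionally on the history before $J$, gives $\mathbb P^{(k)}(R)\ge49/50$. With Lemma B.1(ii), this gives
$$\mathbb P^{(k)}(\psi_{t_k}\ge w_k)\ge1-\frac1{50}-k^{-2}.$$

Suppose that $\sup\mathbb E|C_{t_k}|\le w_k/4$ for all large $k$, where the supremum is over environments. Consider the disjoint events
$$E_k:=\{0\in C_{t_j}\text{ for all }j<k,\ \ 0\notin C_{t_k}\}.$$
Under $\mathbb P^{(k)}$, the event $E_k$ occurs whenever the sequence covers at all times, $\psi_{t_k}\ge w_k$, and $|C_{t_k}|<w_k$. For large $k$, therefore,
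$$\mathbb P^{(k)}(E_k)\ge1-\alpha-\frac1{50}-k^{-2}-\frac14\ge\frac12.$$
Lemma B.1(i) then gives $\mathbb P_0(E_k)\ge k^{-1/10}/4$. This is impossible for disjoint events, since the series diverges.

It follows that $\sup\mathbb E|C_{t_k}|>w_k/4$ for infinitely many $k$. By (10),
$$w_k\ge\frac{10^{-6}}{64}\Big(\frac{\log k}{t_k\pi}\Big)^{\gamma_b},$$
and $\log k\sim\log\log t_k$. This proves the theorem with $c'=10^{-6}/256$. ∎
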